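# A Short Proof of Uniform-in-Time Convergence for Projected Gaussian SVGD with Strongly Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous-time projected Gaussian Stein variational gradient descent (SVGD) with kernel $x^\top y+1$ and exact Gaussian expectations. The target is $\pi\propto e^{-V}$, with $V\in C^2(\mathbb R^d)$ and $0<\alpha I\preceq\nabla^2V\preceq\beta I$. A recent manuscript [14] starts $N\ge d+1$ particles i.i.d. from a nondegenerate Gaussian $\rho_0$. It proves that their empirical law $\zeta_{N,t}$ and the mean-field law $\rho_t$ satisfy $\mathbb E\sup_{t\ge0}W_2^2(\zeta_{N,t},\rho_t)\le Cr_d(N)$, where $r_d(N)$ is the Gaussian matching rate. We give a short proof through a stronger, deterministic statement: every initial cloud satisfies
$$\sup_{t\ge0}W_2(\zeta_{N,t},\rho_t)\le C\,W_2(\zeta_{N,0},\rho_0),$$
with $C$ depending only on $d$, $V$ and $\rho_0$. Two differential inequalities yield this bound, with no linearization at equilibrium and no random-matrix estimate. The theorem follows by taking expectations at time zero, and it holds for every $N\ge1$.

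## 1 Introduction and prior theorem

We begin with the result to be reproved and the two places where its proof can be shortened.

SVGD moves a cloud of particles along a velocity field built from a kernel [10]. Liu, Ghosal, Balasubramanian and Pillai [11] studied its Gaussian projection with a bilinear kernel. They proved uniform-in-time mean-field convergence for Gaussian targets and conjectured it for more general ones. The main theorem of [14], Theorem 2.2 there, establishes this for strongly convex potentials with bounded Hessian and i.i.d. Gaussian initial particles. Its rate is optimal in $N$, and the supremum over time is inside the expectation.

That proof has two substantial parts. The first is stability of the moment flow. It is obtained by proving convergence to equilibrium, linearizing there, constructing invariant ellipsoids, and joining the late-time estimate to an early-time one. The second is probabilistic. The cloud is whitened and a well-conditioned event is isolated. Nearly singular samples are then controlled through Bartlett's decomposition and moments of a Wishart log determinant.

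We replace these parts by two observations.

1. Stability of the moment flow follows from a single Gronwall estimate whose coefficient is the rate of energy dissipation. The energy drop bounds the time integral of that rate.
2. The potential energy, without the entropy, obeys a linear differential inequality. It bounds second moments for all time, however singular the initial covariance is.

Together they give a deterministic inequality valid for every initial cloud. The only probabilistic estimate needed for the theorem is then the classical matching rate at time zero, which [14] also quotes.

## 2 Model and main results

Here we put the particle and mean-field systems into one equation and state the results.

Fix $d\ge1$ and $V\in C^2(\mathbb R^d)$ with
$$\alpha I\preceq\nabla^2V\preceq\beta I,\qquad 0<\alpha\le\beta<\infty. \tag{2.1}$$
Fix also $\rho_0=\mathcal N(\mu_0,\Sigma_0)$ with $\Sigma_0\succ0$. Unless stated otherwise, constants $C,c>0$ depend only on $d,V,\mu_0,\Sigma_0$, and may change between occurrences. We write $W_2$ for the quadratic Wasserstein distance and $T_\#\nu$ for a pushforward. The vector $Z$ has law $\gamma_d=\mathcal N(0,I_d)$.

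Let $\nu\in\mathcal P_2(\mathbb R^d)$ have mean $\mu$ and covariance $\Sigma$, possibly singular. Set
$$G\nu=\mathcal N(\mu,\Sigma),\qquad q(\nu)=(\mu,\Sigma^{1/2}),\qquad M(\nu)=W_2(\nu,\delta_0).$$
With $Y\sim G\nu$, put $m=\mathbb E\nabla V(Y)$ and $\Gamma=\mathbb E\nabla^2V(Y)$, and define the affine field
$$v_\nu(x)=(I-\Gamma\Sigma-m\mu^\top)x-m .$$
The particle system is
$$\dot X_i=v_{\zeta_{N,t}}(X_i),\qquad \zeta_{N,t}=\frac1N\sum_{i=1}^N\delta_{X_i(t)}. \tag{2.2}$$
The mean-field law $\rho_t=\mathcal N(\mu_t,\Sigma_t)$ is defined by
$$\dot\mu=(I-\Gamma\Sigma)\mu-(1+|\mu|^2)m,\qquad \dot\Sigma=2\Sigma-\Sigma(\Sigma\Gamma+\mu m^\top)-(\Gamma\Sigma+m\mu^\top)\Sigma . \tag{2.3}$$

Both systems are cases of one equation for a curve of affine maps $T_t$:
$$\dot T_t=v_{\nu_t}\circ T_t,\qquad T_0=\mathrm{id},\qquad \nu_t=(T_t)_\#\nu_0 . \tag{2.4}$$
Indeed, the flow of a time-dependent affine field is affine. So the solutions of (2.2) are exactly the curves $X_i(t)=T_t(X_i(0))$, where $T_t$ solves (2.4) with $\nu_0=\zeta_{N,0}$. Likewise, (2.3) reads $\dot\mu=v(\mu)$ and $\dot\Sigma=(Dv)\Sigma+\Sigma(Dv)^\top$ with $v=v_{\rho_t}$. These are the linear equations for the moments of a law carried by the flow of $v$. Hence (2.3) is equivalent to (2.4) with $\nu_0=\rho_0$.

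We state the deterministic result first.

**Theorem 2.1 (All-time Wasserstein stability).** *Assume (2.1) and $\Sigma_0\succ0$. For every $\nu_0\in\mathcal P_2(\mathbb R^d)$, equation (2.4) has a unique global solution, and*
$$\sup_{t\ge0}W_2(\nu_t,\rho_t)\le C\,W_2(\nu_0,\rho_0). \tag{2.5}$$
*The constant depends only on $d,V,\mu_0,\Sigma_0$, and not on $\nu_0$.*

Define
$$r_d(N)=\begin{cases}N^{-1}\{1+\log\log(e^e+N)\},&d=1,\\ N^{-1}(1+\log N)^2,&d=2,\\ N^{-2/d},&d\ge3.\end{cases}$$
We use the following published estimate. If $\xi_1,\dots,\xi_N$ are i.i.d. with law $\gamma_d$, then
$$c_d\,r_d(N)\le\mathbb E\,W_2^2\Big(\frac1N\sum_{i=1}^N\delta_{\xi_i},\gamma_d\Big)\le C_d\,r_d(N),\qquad N\ge1, \tag{2.6}$$
with positive constants depending only on $d$. For $d=1$ this is [3, Corollary 6.14]. For $d=2$ the upper bound is in [7] and the lower bound in [13]. For $d\ge3$ it is the main theorem of [8], whose introduction records all three cases. The expectation is finite and positive for each $N$, so small $N$ only affects the constants.

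The next theorem contains Theorem 2.2 and Proposition 2.3 of [14].

**Theorem 2.2 (Uniform-in-time particle convergence).** *Assume (2.1) and $\Sigma_0\succ0$. Let $N\ge1$, and let $X_1(0),\dots,X_N(0)$ be i.i.d. with law $\rho_0$. Then (2.2) and (2.3) have unique global solutions, and*
$$c\,r_d(N)\le\mathbb E\Big[\sup_{t\ge0}W_2^2(\zeta_{N,t},\rho_t)\Big]\le C\,r_d(N).$$
*If $N\ge d+1$, then almost surely the empirical covariance is positive definite at all times.*

Let $\rho_*$ be the Gaussian that minimizes $\mathrm{KL}(\cdot\,\|\,\pi)$; Section 5 shows that it exists and is unique. We also recover Theorem 2.4 and Corollary 2.5 of [14], with no upper limit on the tail parameter.

**Corollary 2.3 (Tail and last-iterate bounds).** *In the setting of Theorem 2.2, let $x>0$. With probability at least $1-e^{-x}$, for all $t\ge0$,*
$$W_2^2(\zeta_{N,t},\rho_t)\le C\Big(r_d(N)+\frac xN\Big),\qquad W_2^2(\zeta_{N,t},\rho_*)\le C\Big(r_d(N)+\frac xN+e^{-2ct}\Big).$$
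*Moreover, $\mathbb EW_2^2(\zeta_{N,t},\rho_*)\le C(r_d(N)+e^{-2ct})$ for all $t\ge0$.*

## 3 Proof overview

The proof of (2.5) separates initial laws near $\rho_0$ from the rest.

If $\nu_0$ is far from $\rho_0$, it is enough that second moments stay controlled by their initial values. Section 4 proves this.

If $\nu_0$ is near $\rho_0$, we pass through the Gaussian $G\nu_t$. The laws $\nu_t$ and $G\nu_t$ are carried by the same affine map, whose linear part stays bounded. The Gaussians $G\nu_t$ and $\rho_t$ follow a gradient flow of a strongly convex function in a variable metric. Section 5 shows that such trajectories stay close, and Section 6 combines the two cases.

## 4 Affine transport and the moment bound

This section solves (2.4) and proves the first of the two differential inequalities.

For affine maps $w(x)=Lx+b$ and $w'(x)=L'x+b'$, set $\langle w,w'\rangle=\operatorname{tr}(L^\top L')+b\cdot b'$. Let $Y=\mu+\Sigma^{1/2}Z\sim G\nu$. Integration by parts in $Z$ gives $\mathbb E[\nabla V(Y)Y^\top]=\Gamma\Sigma+m\mu^\top$. Therefore
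$$v_\nu(x)=x-\mathbb E[(Y\cdot x+1)\nabla V(Y)], \tag{4.1}$$
and for every affine $w$,
$$\langle v_\nu,w\rangle=\operatorname{div}w-\mathbb E[\nabla V(Y)\cdot w(Y)]. \tag{4.2}$$
By (2.1), $\nabla V$ is Lipschitz and
$$\tfrac\alpha4|x|^2-C\le V(x)\le C(1+|x|^2). \tag{4.3}$$

**Lemma 4.1 (Global flow and second moments).** *For every $\nu_0\in\mathcal P_2(\mathbb R^d)$, equation (2.4) has a unique global solution. The maps $T_t$ are invertible, and $G\nu_t=(T_t)_\#G\nu_0$. Moreover,*
$$\sup_{t\ge0}M(\nu_t)\le C(1+M(\nu_0)), \tag{4.4}$$
*with $C$ depending only on $d$ and $V$.*

*Proof.* Take $Y_0\sim G\nu_0$. For affine $T$, the law of $T(Y_0)$ is Gaussian and has the mean and covariance of $T_\#\nu_0$, so it equals $G(T_\#\nu_0)$. By (4.1), equation (2.4) is thus an autonomous ODE for $T_t$ in a finite-dimensional space. Its right side is locally Lipschitz because $\nabla V$ is Lipschitz, so it has a unique maximal solution.

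Put $Y_t=T_t(Y_0)$, $v_t=v_{\nu_t}$ and $U_t=\mathbb EV(Y_t)$. Apply (4.2) with $w=v_t$, then (4.1), then the convexity inequality $\nabla V(y)\cdot y\ge V(y)-V(0)$:
$$\begin{aligned}\dot U_t=\mathbb E[\nabla V(Y_t)\cdot v_t(Y_t)]&=\operatorname{div}v_t-\langle v_t,v_t\rangle\\&\le d-\mathbb E[\nabla V(Y_t)\cdot Y_t]\le d+V(0)-U_t .\end{aligned}$$
Hence $U_t\le\max\{U_0,\,d+V(0)\}$. Since $\mathbb E|Y_t|^2=M(\nu_t)^2$, the bounds (4.3) give (4.4) on the interval of existence.

By (4.1), the coefficients of $v_t$ are then bounded. So $T_t$ is the flow of a linear equation with bounded coefficients; it is invertible and cannot blow up. ∎

## 5 Stability in square-root coordinates

We now write the moment dynamics as a gradient flow and prove the second differential inequality.

Let $\mathcal Q$ be the set of pairs $q=(\mu,A)$ with $A$ symmetric positive definite. It is open and convex in $\mathbb R^d\times\mathrm{Sym}(d)$, which we give the norm $|q|^2=|\mu|^2+\|A\|_{\mathrm F}^2$. Write $\mathcal N_q=\mathcal N(\mu,A^2)$ and $v_q=v_{\mathcal N_q}$. Coupling through the same $Z$ gives
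$$W_2(\mathcal N_q,\mathcal N_{\tilde q})\le|q-\tilde q|. \tag{5.1}$$
Up to an additive constant, $\mathrm{KL}(\mathcal N_q\|\pi)$ equals
$$F(q)=\mathbb EV(\mu+AZ)-\log\det A .$$
This function is $C^1$ by dominated convergence. It is $\alpha$-strongly convex, because $V-\frac\alpha2|\cdot|^2$ and $-\log\det$ are convex and $\mathbb E|\mu+AZ|^2=|q|^2$. If $a_1,\dots,a_d$ are the eigenvalues of $A$, then (4.3) gives
$$F(q)\ge\tfrac\alpha4|\mu|^2+\sum_j\big(\tfrac\alpha4a_j^2-\log a_j\big)-C .$$
So each sublevel set $K_R=\{F\le R\}$ is a compact convex subset of $\mathcal Q$. In particular, $F$ has a unique minimizer $q_*$, and $\rho_*=\mathcal N_{q_*}$.

**Lemma 5.1 (Gradient structure).** *There is a smooth field $P$ of symmetric positive definite operators on $\mathcal Q$ with the following property. If $\nu_0$ has nonsingular covariance, then $q_t=q(\nu_t)$ stays in $\mathcal Q$ and solves*
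$$\dot q=-P(q)\nabla F(q). \tag{5.2}$$

*Proof.* Fix $q\in\mathcal Q$ and an affine map $w(x)=Lx+b$. For small $s$, the Gaussian $(\mathrm{id}+sw)_\#\mathcal N_q$ has parameter
$$q(s)=\Big(\mu+sw(\mu),\ \big[(I+sL)A^2(I+sL)^\top\big]^{1/2}\Big).$$
Put $J_qw=q'(0)$. The square root is smooth on positive definite matrices, so $J_q$ is a linear map depending smoothly on $q$. It is onto: for symmetric $H$, the choice $w(x)=u+HA^{-1}(x-\mu)$ gives $q(s)=q+s(u,H)$.

With $Y\sim\mathcal N_q$, we have
$$F(q(s))=\mathbb EV(Y+sw(Y))-\log\det A-\log\det(I+sL).$$
Differentiating at $s=0$ and using (4.2) gives $\langle\nabla F(q),J_qw\rangle=-\langle v_q,w\rangle$. That is, $v_q=-J_q^*\nabla F(q)$.

Now $q_t\in\mathcal Q$ because $T_t$ is invertible, and (2.4) gives $\dot q_t=J_{q_t}v_{q_t}$. So (5.2) holds with $P(q)=J_qJ_q^*$, which is positive definite because $J_q$ is onto. ∎

**Lemma 5.2 (Stability from dissipation).** *Let $q_t,\tilde q_t$, $t\ge0$, be solutions of (5.2) that start in $K_R$. Then both stay in $K_R$, and*
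$$|q_t-\tilde q_t|\le Ce^{-ct}|q_0-\tilde q_0|,$$
*where $C,c>0$ depend only on $d,V,R$.*

*Proof.* Put $g=P^{-1}$, so that $g(q)\dot q=-\nabla F(q)$. Then $\frac d{dt}F(q_t)=-\langle\dot q_t,g(q_t)\dot q_t\rangle\le0$, and both solutions stay in $K_R$. On this compact convex set, $g$ and its derivative are bounded and $g\succeq cI$. Integrating the last identity along each solution therefore gives
$$\int_0^\infty\sigma_t^2\,dt\le C(R-\min F),\qquad\text{where }\sigma_t=|\dot q_t|+|\dot{\tilde q}_t| . \tag{5.3}$$

Let $\delta=q-\tilde q$ and $E=\langle\delta,g(q)\delta\rangle$, so that $c|\delta|^2\le E\le C|\delta|^2$. We have
$$g(q)\dot\delta=-\big(\nabla F(q)-\nabla F(\tilde q)\big)+\big(g(\tilde q)-g(q)\big)\dot{\tilde q}.$$
Strong convexity and the bound on the derivative of $g$ yield
$$\dot E=2\langle\delta,g(q)\dot\delta\rangle+\big\langle\delta,\big(\tfrac d{dt}g(q)\big)\delta\big\rangle\le-2\alpha|\delta|^2+C\sigma|\delta|^2 .$$
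Since $C\sigma\le\alpha+C^2\sigma^2/(4\alpha)$, it follows, with new constants, that
$$\dot E\le(-2c+C\sigma^2)E .$$
Gronwall's inequality and (5.3) give $E_t\le Ce^{-2ct}E_0$. ∎

## 6 Proof of the main theorem

We prove the deterministic inequality and then apply it to a random cloud.

*Proof of Theorem 2.1.* Existence and uniqueness are part of Lemma 4.1. Put
$$\varepsilon=W_2(\nu_0,\rho_0),\qquad q_t=q(\rho_t),\qquad \hat q_t=q(\nu_t)=(\hat\mu_t,\hat A_t),\qquad R=F(q_0)+1 .$$
When $\varepsilon\le1$, an optimal coupling and Cauchy–Schwarz show that the first and second moments of $\nu_0$ and $\rho_0$ differ by at most $C\varepsilon$. Near the moments of $\rho_0$, the parameter $q(\nu)$ is a smooth function of the moments of $\nu$. So there is $\varepsilon_0\in(0,1]$, depending only on $d,V,\mu_0,\Sigma_0$, such that $\varepsilon\le\varepsilon_0$ implies $\hat q_0\in K_R$ and $|\hat q_0-q_0|\le C\varepsilon$.

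*Case $\varepsilon\le\varepsilon_0$.* Lemmas 5.1 and 5.2, with (5.1), give
$$W_2(G\nu_t,\rho_t)\le C|\hat q_0-q_0|\le C\varepsilon,\qquad t\ge0. \tag{6.1}$$
At $t=0$, this and the triangle inequality give $W_2(\nu_0,G\nu_0)\le C\varepsilon$.

The linear part $L_t$ of $T_t$ satisfies $L_t\hat A_0^2L_t^\top=\hat A_t^2$. Since $\hat q_t$ stays in $K_R$, we get $\|L_t\|_{\rm op}\le\|\hat A_t\|_{\rm op}\|\hat A_0^{-1}\|_{\rm op}\le C$. The map $T_t$ carries $\nu_0$ to $\nu_t$ and $G\nu_0$ to $G\nu_t$. Hence
$$W_2(\nu_t,G\nu_t)\le C\,W_2(\nu_0,G\nu_0)\le C\varepsilon . \tag{6.2}$$
Adding (6.1) and (6.2) proves (2.5).

*Case $\varepsilon>\varepsilon_0$.* Apply (4.4) to both laws, and use $M(\nu_0)\le M(\rho_0)+\varepsilon$:
$$W_2(\nu_t,\rho_t)\le M(\nu_t)+M(\rho_t)\le C(1+\varepsilon)\le C(\varepsilon_0^{-1}+1)\,\varepsilon .\qquad∎$$

*Proof of Theorem 2.2.* Lemma 4.1 gives unique global solutions. The distance $W_2(\zeta_{N,t},\rho_t)$ is continuous in $t$ and in the initial cloud, so its supremum over $t$ is measurable. For every initial cloud, Theorem 2.1 gives
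$$W_2^2(\zeta_{N,0},\rho_0)\le\sup_{t\ge0}W_2^2(\zeta_{N,t},\rho_t)\le C\,W_2^2(\zeta_{N,0},\rho_0).$$
Write $X_i(0)=\mu_0+\Sigma_0^{1/2}\xi_i$. This change of variables multiplies $W_2^2$ by a factor between the extreme eigenvalues of $\Sigma_0$. Taking expectations and using (2.6) proves both bounds.

Finally, $d+1$ independent points drawn from a density are almost surely affinely independent, and the invertible maps $T_t$ preserve this. So the empirical covariance is positive definite at all times when $N\ge d+1$. ∎

*Proof of Corollary 2.3.* An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\ell\sqrt{2x}$ with probability at most $e^{-x}$ [4, Theorem 5.6]. Matching particles by index shows that $W_2(\zeta_{N,0},\rho_0)$ is such a function of $(\xi_1,\dots,\xi_N)$, with $\ell^2=\|\Sigma_0\|_{\rm op}/N$. Its mean is at most $C\,r_d(N)^{1/2}$ by (2.6). Theorem 2.1 now gives the first bound.

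The minimizer $q_*$ is a constant solution of (5.2), so Lemma 5.2 and (5.1) give $W_2(\rho_t,\rho_*)\le Ce^{-ct}$. The other two bounds follow from the triangle inequality, the last one using Theorem 2.2. ∎

## 7 Related work and positioning

We record here which ingredients come from earlier work.

The model, its gradient-flow interpretation and the affine representation of the particles are due to Liu, Ghosal, Balasubramanian and Pillai [11]. Identity (4.2) is the variational description of the SVGD direction in [10]. For Gaussian targets, Balasubramanian, Banerjee and Korba [1, Corollary 5.9] obtain the rate $r_d(N)$ with the supremum inside the expectation.

The closest work is [14], which contains the only earlier proof of the non-Gaussian theorem known to us. We keep its square-root coordinates, its energy $F$, and its comparison through the moment-matched Gaussian. Lemma 5.1 rederives its gradient formula without computing the mobility. Lemma 5.2 has essentially the conclusion of its Lemma 5.1, with a different proof. Strong convexity of the potential energy in location-scale coordinates appears earlier in Domke [6]. Carrillo and Vaes [5] combine closed moment equations with affine maps to prove Wasserstein stability for a covariance-preconditioned Fokker–Planck equation with quadratic potential.

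Both differential inequalities adapt familiar ideas. Banerjee, Balasubramanian and Ghosal [2] use the mean potential as a Lyapunov function to bound time-averaged second moments of SVGD with a bilinear kernel component. Lemma 4.1 applies the same function to the moment-matched Gaussian and obtains a bound at every time. In Lemma 5.2, measuring a difference in a state-dependent metric is the device of contraction analysis [12]. Using Young's inequality to make the dissipation the Gronwall coefficient is modelled on the uniqueness argument for the two-dimensional Navier–Stokes equations [9].

What we add is the global inequality (2.5) and its derivation from these two estimates.

## 8 Implications and limitations

Inequality (2.5) transfers any bound on the initial error to all times. This includes deterministic and dependent clouds, with no rank or energy condition.

The localized oracle of [14, Theorem 2.1] also follows. The first inequalities in (6.1) and (6.2) hold whenever $q_0,\hat q_0\in K_R$, with constants depending on $d,V,R$. If $\eta$ is the whitened initial law, then $W_2(\nu_0,G\nu_0)\le\|\hat A_0\|_{\rm op}W_2(\eta,\gamma_d)$, which gives the oracle.

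The constant in (2.5) depends on the reference law $\rho_0$. There is therefore no conflict with [14, Proposition 8.1], which excludes a Lipschitz constant uniform over all pairs of initial states. We do not reprove that proposition or the description in [14] of the limiting cloud at fixed $N$; the main theorem uses neither. As in [14], the dimension is fixed, time is continuous, and the Gaussian expectations are exact. We make no claim about unprojected SVGD.

## 9 Conclusion

Under (2.1), the Wasserstein distance from any solution to a fixed nondegenerate Gaussian solution never exceeds a constant multiple of its initial value. The potential energy controls distant initial laws, and the dissipation of relative entropy controls nearby ones. Uniform-in-time particle convergence at the optimal rate is then the Gaussian matching estimate at time zero.
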